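# On the Collapse of Quantum Statistical Queries Under Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutation-equivariant quantum neural networks act inside an operator space of polynomial dimension, which makes them classically simulable from measurement data. Nguyen, Kieferová and Abbas asked whether this phenomenon extends to more general quantum learning algorithms. We show that the collapse to polynomial dimension extends to all quantum statistical query (QSQ) algorithms that distinguish a symmetric class of states from a symmetric reference state. (i) For every class closed under qubit permutations, adaptive queries to arbitrary entangled observables can be replaced, with polynomial overhead, by one fixed list of product measurements. This determines the QSQ complexity of every such problem up to a polynomial. (ii) A transitive symmetry group forces such a collapse if and only if it has polynomially many orbits on $\{0,1\}^n$. (iii) Every $t$-uniform state, after constant local noise and a hidden permutation, has QSQ detection complexity $2^{\Omega(t)}$. All three results rest on a new variance inequality for permutation orbits of quantum states.

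## 1 Introduction

Symmetry makes quantum models easier to train, and it can also make them easier to imitate. Permutation-equivariant networks avoid barren plateaus [2] because their observables span a space of polynomial dimension. For the same reason, a classical computer can simulate them once polynomially many expectation values of the input are known [3, 4].

That argument restricts the learner. A learner facing a symmetric problem is free to ignore the symmetry, use circuits of any depth, and choose its measurements adaptively. Nguyen, Kieferová and Abbas [1] asked whether the phenomenon of [4] persists for more general algorithms. They studied symmetry in the QSQ model [5], in which the learner may estimate the expectation of any bounded observable. Their lower bounds treat the class of all invariant Boolean functions. We consider arbitrary classes that are closed under the symmetry, and ask:

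> *When does the symmetry of a problem make a small, fixed set of simple measurements as good as all measurements?*

Classically, much is known. Brennan et al. [7] relate statistical queries (SQ) to low-degree tests under a noise-robustness condition. Abbe and Boix-Adserà [8] characterize weak learning by equivariant gradient descent through Fourier weight at extreme degrees. Hopkins' low-degree conjecture [9] concerns noisy permutation-symmetric problems, and Hsieh et al. [10] prove it for Boolean vectors.

The quantum setting adds an optimization over measurements. The quantum statistical dimension and the variance bound of [6] both contain a maximum over all observables. This maximum has been bounded for highly random ensembles, such as 2-designs [6] and uniformly random invariant functions [1]. The quantum low-degree framework of Chen et al. [11] also relies on approximate designs in its general criteria for entangled measurements. We bound the maximum for the permutation orbit of an arbitrary state, with no design or noise assumption.

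### 1.1 Our results

We study *detection*: deciding whether an unknown state belongs to a class $\mathcal C$ or equals an invariant reference state $\sigma$. The lower bounds of [1, 6] are proved through this decision problem.

**Collapse under permutation symmetry.** An *order-$k$ counting measurement* measures $k$ chosen qubits individually. It measures all other qubits in one common single-qubit basis and counts their outcomes.

**Theorem 1 (Informal; see Thms. 4 and 5).** *If a permutation-closed class can be detected with $Q\ge n$ adaptive queries of tolerance $1/Q$, then it can be detected by a fixed list of $Q^{O(1)}$ counting measurements with tolerance $Q^{-O(1)}$. The list depends only on $n$ and $Q$. If $Q=\mathrm{poly}(n)$, its order is $O(1)$.*

Thus entangled measurements, circuit depth and adaptivity give at most a polynomial advantage for these problems. Corollary 1 derives a necessary condition for learning Boolean functions under any permutation-invariant distribution.

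**A classification of symmetries.** The number of orbits decides which groups behave in this way.

**Theorem 2 (Informal; see Thm. 6).** *Let $G$ permute $n$ qubits transitively. All polynomial-query detection problems with symmetry $G$ collapse to polynomial-size lists of observables if and only if $G$ has $\mathrm{poly}(n)$ orbits on $\{0,1\}^n$.*

**Hardness from local uniformity.** Finally, we obtain a QSQ analogue of the low-degree conjecture for exactly matching marginals.

**Theorem 3 (Informal; see Thm. 7).** *Take any state whose $t$-qubit marginals are maximally mixed. Apply constant depolarizing noise and an unknown permutation. Distinguishing the result from the maximally mixed state requires $2^{\Omega(t)}$ queries or tolerance $2^{-\Omega(t)}$.*

## 2 Background

### 2.1 Notation

We work on $\mathcal H=(\mathbb C^d)^{\otimes n}\otimes\mathbb C^r$ with $n,d\ge2$. The group $S_n$ permutes the $n$ sites through unitaries $U_\pi$ and fixes the last register, which may hold a label. Write $X^\pi=U_\pi XU_\pi^\dagger$. The operator norm is $\|X\|$, and $\|X\|_2$ is the norm of the inner product $\langle X,Y\rangle=\operatorname{Tr}X^\dagger Y$. Implied constants may depend on $d$ and $r$.

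For a partition $\lambda$ of $n$, let $S^\lambda$ be the corresponding irreducible representation and $d_\lambda$ its dimension. Its *level* is $n-\lambda_1$. We write $X_\lambda$ for the $\lambda$-isotypic component of $X$.

Put $N_0=1$ and $N_k=(en/k)^k$. For $1\le k\le n$ this is increasing in $k$ and is at least $\max\{en,e^k\}$.

**Definition 1.** Let $\mathcal A_k$ be the span of the operators that, for some set of at most $k$ sites, commute with all permutations of the other sites. Define
$$\|X\|_{(k)}=\max\{|\operatorname{Tr}AX|:\ A\in\mathcal A_k,\ \|A\|\le1\}.$$

The space $\mathcal A_0$ consists of the equivariant operators, and $\|\cdot\|_{(n)}$ is the trace norm. By Fact 1 in Appendix A, $\mathcal A_k$ is the sum of the isotypic components of level at most $k$.

### 2.2 Quantum Statistical Queries Model

A query to an unknown state $\rho$ is an observable $O$ with $\|O\|\le1$. The oracle returns any number within the tolerance $\tau$ of $\operatorname{Tr}O\rho$. For a Boolean function $f$ and a distribution $\mathcal D$, the state is the projector $\rho_f$ onto $\sum_x\sqrt{\mathcal D(x)}\,|x,f(x)\rangle$.

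**Definition 2.** The *detection complexity* $\mathsf Q(\mathcal C,\sigma)$ is the least integer $Q\ge n$ for which a randomized adaptive algorithm distinguishes $\rho\in\mathcal C$ from $\rho=\sigma$ with at most $Q$ queries of tolerance $1/Q$. It must succeed with probability at least $2/3$ for every valid oracle.

For $G\le S_n$ and a $G$-invariant state $\sigma$, let
$$\mathrm{Var}_G(\rho,\sigma)=\max_{\|O\|\le1}\ \mathbb E_{\pi\in G}\big(\operatorname{Tr}O(\rho^\pi-\sigma)\big)^2 .$$
We omit $G$ when $G=S_n$. The next lemma is the standard variance bound [6].

**Lemma 1.** *If $\mathcal C$ is closed under $G$ and $\mathsf Q(\mathcal C,\sigma)\le Q$, then $\mathrm{Var}_G(\rho,\sigma)\ge1/(3Q^3)$ for every $\rho\in\mathcal C$.*

*Proof.* Run the algorithm with the answers $\operatorname{Tr}O\sigma$. Its queries are independent of a uniformly random $\pi\in G$. By Markov's inequality and a union bound, some answer is invalid for $\rho^\pi$ with probability at most $Q^3\,\mathrm{Var}_G(\rho,\sigma)$. Otherwise the oracle for $\rho^\pi$ that returns $\operatorname{Tr}O\sigma$ whenever it may do so produces the same run. The two acceptance probabilities must differ by at least $1/3$. ∎

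## 3 Main Results

Section 3.1 treats the symmetric group, Section 3.2 treats all transitive groups, and Section 3.3 gives the application to noisy states.

### 3.1 Learning under permutation symmetry

Our main technical result bounds the variance of every observable in terms of $\mathcal A_{2k}$ alone.

**Theorem 4 (Variance inequality).** *Let $\rho$ be any state on $\mathcal H$, let $\sigma$ be permutation-invariant, and let $1\le k\le n/2$. With $\delta=\|\rho-\sigma\|_{(2k)}$,*
$$\mathrm{Var}(\rho,\sigma)\le\delta^2+r^4(n+1)^{4d^4}(1500d^4)^k\Big[\Big(\frac kn\Big)^k+\delta\Big].$$

*Proof sketch.* Components of level at most $2k$ contribute at most $\delta^2$. For the rest, we cut $\rho$ into blocks between irreducible representations. A de Finetti reduction, in the spirit of [12], bounds each high-level component of a block by a tensor-power quadratic form $\omega^{\otimes n}$. We choose the best $\omega$. As in the Kempf–Ness argument [13], optimality determines its two marginals exactly.

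High level then forces many sites to contribute through $\mathrm{id}-\omega$. The key step shows that $\mathrm{id}-\omega$ is dominated by forms obtained from $\omega$ by left or right multiplication with mean-zero single-site operators. We extract $k$ such operators on the same side and apply Bessel's inequality. This leaves a Gram matrix whose entries are expectations of operators in $\mathcal A_{2k}$, so $\rho$ can be replaced by $\sigma$. Under $\sigma$ the Gram matrix has polynomially bounded norm. The full proof is in Appendix B.1. ∎

Next we measure $\mathcal A_k$. Fix bases of $\mathbb C^{d\times d}$ and $\mathbb C^{r\times r}$ consisting of rank-one projectors. An *order-$k$ counting observable* has the form
$$P\otimes W^{\otimes(n-k)}\,\Pi\,W^{\dagger\otimes(n-k)} .$$
Here $P$ is a product of basis projectors on $k$ chosen sites and the last register, and $W\in U(d)$. The projector $\Pi$ selects the strings in which each symbol occurs a prescribed number of times. Measuring this observable takes one layer of single-site gates and classical counting.

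**Lemma 2.** *For $1\le k\le n$ there is a list $\mathcal L_k\subset\mathcal A_k$ of $N_k^{O(1)}$ order-$k$ counting observables such that, for every $X$,*
$$\|X\|_{(k)}\le N_k^{O(1)}\max_{M\in\mathcal L_k}|\operatorname{Tr}MX|.$$

The proof is in Appendix B.2.

**Theorem 5 (Collapse).** *There is $C=C(d,r)$ with the following property. For every $Q\ge n$ there is $k=k(n,Q)$ with $N_k,|\mathcal L_k|\le Q^C$ such that, for every state $\rho$ and every invariant state $\sigma$,*
$$\mathrm{Var}(\rho,\sigma)\ge\frac1{3Q^3}\quad\Longrightarrow\quad\max_{M\in\mathcal L_k}|\operatorname{Tr}M(\rho-\sigma)|\ge Q^{-C}.\tag{1}$$
*Consequently, the following hold for every permutation-closed class $\mathcal C$.*

1. *If $\mathsf Q(\mathcal C,\sigma)\le Q$, then querying $\mathcal L_k$ non-adaptively with tolerance $Q^{-C}/3$ solves the detection problem.*
2. *We have $\mathsf Q(\mathcal C,\sigma)=\Lambda^{\Theta(1)}$, where*
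$$\Lambda=\min_{1\le k\le n}\ \frac{(en/k)^k}{\inf_{\rho\in\mathcal C}\|\rho-\sigma\|_{(k)}} .$$

*Proof.* Put $B=1500d^4$ and $R=3Q^3r^4(n+1)^{4d^4}=Q^{O(1)}$. Since $\delta\le2$, the hypothesis of (1) and Theorem 4 give
$$1\le R\big[(Bj/n)^j+3B^j\|\rho-\sigma\|_{(2j)}\big]\qquad(1\le j\le n/2).\tag{2}$$

Suppose that some $j\le n/(eB^2)$ has $N_j\ge4R^2$. Take the least such $j$ and put $k=2j$. Then $(Bj/n)^j\le N_j^{-1/2}\le1/(2R)$ and $B^j\le N_j$, so (2) gives $\|\rho-\sigma\|_{(k)}\ge1/(6RN_j)$. By minimality, $N_j\le enN_{j-1}\le4enR^2$. Also $N_k\le N_j^2$.

If there is no such $j$, then $e^{\lfloor n/(eB^2)\rfloor}<4R^2$, so $N_n=e^n\le Q^{O(1)}$. Take $k=n$, and note that $\|\rho-\sigma\|_{(n)}^2\ge\mathrm{Var}(\rho,\sigma)$.

In both cases Lemma 2 gives (1). Item 1 follows from Lemma 1, by comparing each answer with $\operatorname{Tr}M\sigma$. Lemma 1 and (1) also give $\Lambda\le\mathsf Q(\mathcal C,\sigma)^{2C}$. Conversely, at the minimizing $k$ we have $N_k\le2\Lambda$. Lemma 2 then supplies $\Lambda^{O(1)}$ observables that separate every $\rho\in\mathcal C$ from $\sigma$ by $\Lambda^{-O(1)}$. ∎

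When $Q=\mathrm{poly}(n)$, the bound $N_k\le Q^C$ forces $k=O(1)$.

**Corollary 1 (Learning).** *Let $\mathcal D$ be any permutation-invariant distribution on $\{0,1\}^n$. Suppose that a permutation-closed class of Boolean functions is learned to error $\varepsilon$, with probability $0.9$, from $Q\ge n$ queries of tolerance $1/Q$. Then every $f$ in the class satisfies at least one of the following.*

- *The function $f$ is $2\varepsilon$-close to a function of the Hamming weight.*
- *Some $M\in\mathcal L_{k(n,Q)}$ separates $\rho_f$ from $\mathbb E_\pi\rho_f^\pi$ by at least $Q^{-C}$.*

*Proof.* Let $\sigma=\mathbb E_\pi\rho_f^\pi$ and $f^\pi=f\circ\pi^{-1}$. If the second alternative fails, then $\mathrm{Var}(\rho_f,\sigma)<1/(3Q^3)$. Run the learner on the answers for $\sigma$, as in Lemma 1, and fix its coins suitably. This gives one hypothesis that is $\varepsilon$-close to $f^\pi$ for more than half of all $\pi$.

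For each $g\in S_n$, some pair $\pi,\pi g$ lies in this set, so $f$ and $f^g$ are $2\varepsilon$-close. Let $a(x)$ be the mean of $f$ on the strings of weight $|x|$. Averaging over $g$ gives $\mathbb E\min\{a,1-a\}\le\mathbb E[2a(1-a)]\le2\varepsilon$. Rounding $a$ gives the first alternative. ∎

**Discussion.** The collapse leaves room for exponential advantage over classical SQ. Parities, for instance, are learned by measuring single qubits in the Hadamard basis [5]. Theorem 5 says that, under permutation symmetry, every superpolynomial advantage in detection is of this simple kind.

**Remark 1 (Several copies).** Suppose that each query may act jointly on $t=O(1)$ copies of the state. Apply Theorem 5 to $\rho^{\otimes t}$ and $\sigma^{\otimes t}$, with parameters $d^t$ and $r^t$. It suffices to entangle each site with its own copies, as in Bell sampling.

### 3.2 Learning under general symmetries

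**Definition 3.** A sequence of groups $G_n\le S_n$ acting on $n$ qubits *collapses* if, for every $a\ge1$, there are a constant $b$ and lists of at most $n^b$ observables of norm at most $1$ with the following property for all large $n$. Whenever $\mathcal C$ is $G_n$-closed, $\sigma$ is $G_n$-invariant and $\mathsf Q(\mathcal C,\sigma)\le n^a$, every $\rho\in\mathcal C$ is separated from $\sigma$ by at least $n^{-b}$ on some listed observable.

**Theorem 6 (Classification).** *A sequence of transitive groups $G_n$ collapses if and only if $G_n$ has $n^{O(1)}$ orbits on $\{0,1\}^n$. In that case the lists can consist of counting observables on blocks of $O(1)$ qubits.*

Groups with few orbits were analyzed in [16, 19]. Appendix B.3 derives the form of their structure that we need.

**Lemma 3.** *Fix $a$ and let $n$ be large. Let $G\le S_n$ be transitive, with at most $n^a$ orbits on $\{0,1\}^n$. Then all but $O_a(1)$ points can be divided into $m$ ordered blocks of equal size $O_a(1)$ so that $G$ contains every even permutation of the blocks. These permutations preserve the orders within blocks and fix the remaining points.*

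*Proof of Theorem 6.* Suppose that there are polynomially many orbits. Regard the blocks of Lemma 3 as $m$ sites and the remaining qubits as the last register. Then $d$ and $r$ are bounded. Lemma 1 applies to the alternating subgroup $A_m\le G_n$.

For $m>d^4$, each standard basis vector of $(\mathbb C^{d^4})^{\otimes m}$ is fixed by a transposition. Hence the averages of $X^\pi$ and of $X^\pi\otimes X^\pi$ over $A_m$ equal those over $S_m$. So $\sigma$ is $S_m$-invariant and $\mathrm{Var}_{A_m}=\mathrm{Var}_{S_m}$. Now (1) supplies the lists.

Conversely, take the list for $a=1$ and suppose that there are more than $n^b+1$ orbits. For an orbit $o$, let $\rho_o$ be the uniform mixture of its strings. By counting dimensions, some nonzero real combination of the $\rho_o$ has trace zero and is orthogonal to every listed observable. Its normalized positive and negative parts are invariant states $\rho,\sigma$ that agree on the list. Their supports are orthogonal, so one query distinguishes them. This contradicts the definition with $\mathcal C=\{\rho\}$. ∎

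**Remark 2.** The space of $G$-equivariant operators has dimension at least the number of orbits. By Lemma 3, it has polynomial dimension when that number is polynomial. So, for transitive groups, *arbitrary QSQ detection algorithms collapse to polynomial dimension exactly when equivariant observables do.* Cyclic shifts, and vertex relabellings acting on the edges of a graph, have exponentially many orbits and do not collapse.

### 3.3 Hardness from local uniformity

A state of $n$ qubits is *$t$-uniform*, for $t\le n$, if all its $t$-qubit marginals are maximally mixed. Let $\mathcal N_\gamma(X)=(1-\gamma)X+\gamma\operatorname{Tr}(X)I/2$.

**Theorem 7.** *Let $\rho$ be $t$-uniform and let $\gamma\in(0,1]$. Let $\mathcal C$ be the permutation orbit of $\mathcal N_\gamma^{\otimes n}(\rho)$. Then $\mathsf Q(\mathcal C,I/2^n)\ge2^{\Omega(\gamma t)}$.*

*Proof.* We may assume that $t\ge4$. Let $Q$ be the detection complexity and take $k$ from Theorem 5. If $k>t/2$, then $Q^C\ge N_k\ge e^{t/2}$ and we are done. Otherwise we bound each counting observable, using moments at low frequencies and noise at high frequencies, as in [10].

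Let $m=n-k$, and let $H$ be the sum of $WZW^\dagger$ over the $m$ counted qubits. A counting observable is an average, with coefficients of modulus one, of operators $P\otimes e^{i\theta H}$ with $|\theta|\le\pi/2$. The self-adjoint map $\mathcal N_\gamma^{\otimes n}$ sends this operator to $\kappa^mP'\otimes e^{i\phi H}$, where $\|P'\|\le1$ and
$$\kappa e^{i\phi}=\cos\theta+i(1-\gamma)\sin\theta .$$
Thus $|\phi|\le|\theta|$ and $\kappa\le(1-\gamma\sin^2\theta)^{1/2}\le e^{-\gamma\theta^2/5}$.

Put $s=\lfloor t/4\rfloor$ and $y=m\theta^2$. Expand $e^{i\phi H}$ to degree $2s-1$. The polynomial part, tensored with $P'$, has the same expectation in $\rho$ and in $I/2^n$. In both states $H^{2s}$ has expectation at most $(2s-1)!!\,m^s$, so the remainder contributes at most $(y/2)^s/s!$. The two expectations therefore differ by at most
$$2e^{-\gamma y/5}\min\Big\{1,\Big(\frac{ey}{2s}\Big)^s\Big\}\le2e^{-\gamma s/14},$$
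as one sees by separating $y\le s/e$ from $y>s/e$. Lemma 1 and (1) give $Q^{-C}\le2e^{-\gamma s/14}$. ∎

## 4 Conclusion and Open Problems

Under permutation symmetry, polynomially many counting statistics reveal whatever an efficient QSQ algorithm can detect. Among transitive groups, this collapse occurs exactly when the number of orbits is polynomial.

The characterization concerns detection. For full learning we obtain a necessary condition, and we do not simulate the learner after it has broken the symmetry. Some restriction is unavoidable there, since a state can reveal the order of its sites in one branch and carry an arbitrary learning problem in another.

Three questions remain. First, can every *non-adaptive* learner for a permutation-closed class be replaced by one that uses product measurements? Second, can the factor $(n+1)^{4d^4}$ in Theorem 4 be removed? It makes our polynomial overheads large. Third, what is the classification for intransitive groups?

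## References

[1] T. Nguyen, M. Kieferová, A. Abbas. On quantum learning advantage under symmetries. arXiv:2602.02008.

[2] L. Schatzki, M. Larocca, Q. Nguyen, F. Sauvage, M. Cerezo. Theoretical guarantees for permutation-equivariant quantum neural networks. *npj Quantum Inf.* 10 (2024).

[3] E. Anschuetz, A. Bauer, B. Kiani, S. Lloyd. Efficient classical algorithms for simulating symmetric quantum systems. *Quantum* 7 (2023).

[4] M. Cerezo et al. Does provable absence of barren plateaus imply classical simulability? *Nat. Commun.* 16 (2025).

[5] S. Arunachalam, A. Grilo, H. Yuen. Quantum statistical query learning. arXiv:2002.08240.

[6] S. Arunachalam, V. Havlíček, L. Schatzki. On the role of entanglement and statistics in learning. arXiv:2306.03161.

[7] M. Brennan, G. Bresler, S. Hopkins, J. Li, T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. COLT 2021.

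[8] E. Abbe, E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. arXiv:2208.03113.

[9] S. Hopkins. *Statistical Inference and the Sum of Squares Method.* PhD thesis, Cornell, 2018.

[10] J.-T. Hsieh, D. Kane, P. Kothari, J. Li, S. Mohanty, S. Tiegel. Rigorous implications of the low-degree heuristic. arXiv:2601.05850.

[11] S. Chen, W. Gong, J. Haferkamp, Y. Quek. Information-computation gaps in quantum learning via low-degree likelihood. arXiv:2505.22743.

[12] M. Christandl, R. König, R. Renner. Postselection technique for quantum channels with applications to quantum cryptography. *Phys. Rev. Lett.* 102 (2009).

[13] G. Kempf, L. Ness. The length of vectors in representation spaces. *Lecture Notes in Math.* 732 (1979).

[14] M. Christandl, G. Mitchison. The spectra of quantum states and the Kronecker coefficients of the symmetric group. *Commun. Math. Phys.* 261 (2006).

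[15] W. Anderson, R. Duffin. Series and parallel addition of matrices. *J. Math. Anal. Appl.* 26 (1969).

[16] L. Babai, L. Pyber. Permutation groups without exponentially many orbits on the power set. *J. Combin. Theory A* 66 (1994).

[17] A. Maróti. On the orders of primitive groups. *J. Algebra* 258 (2002).

[18] L. Scott. Representations in characteristic $p$. *Proc. Sympos. Pure Math.* 37 (1980).

[19] L. Babai, R. Beals, P. Takácsi-Nagy. Symmetry and complexity. STOC 1992.

## Appendix A: Extended background on representations

**Fact 1 (Young's rule).** $S^\lambda$ contains a nonzero $S_{n-k}$-invariant vector if and only if $n-\lambda_1\le k$.

**Fact 2.** In any unitary representation of $S_n$,
$$\mathbb E_\pi|\langle\pi Y,X\rangle|^2\le\|Y\|_2^2\,\max_\lambda\frac{\|X_\lambda\|_2^2}{d_\lambda}.$$

Indeed, $\mathbb E_\pi|\pi Y\rangle\langle\pi Y|$ commutes with $S_n$. On the $\lambda$-component it has trace $\|Y_\lambda\|_2^2$, and each eigenvalue has multiplicity at least $d_\lambda$.

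**Fact 3 (Schur–Weyl duality; see [14]).** We have $(\mathbb C^a)^{\otimes n}=\bigoplus_\mu S^\mu\otimes W_\mu$, where $\mu$ has at most $a$ rows and the $W_\mu$ are inequivalent irreducible representations of $U(a)$ and $GL_a$. Moreover,
$$\sum_\mu\dim W_\mu\le(n+1)^{a^2},\qquad d_\mu\le\frac{n!}{\prod_i\mu_i!},\qquad d_\mu\prod_i\Big(\frac{\mu_i}n\Big)^{\mu_i}\ge(n+1)^{-a^2}.$$
The highest-weight vectors of weight $\mu$ form one copy $H_\mu$ of $S^\mu$. They are supported on strings in which symbol $i$ occurs $\mu_i$ times. For upper triangular $g$, the operator $g^{\otimes n}$ acts on $H_\mu$ as the scalar $\prod_ig_{ii}^{\mu_i}$.

**Fact 4 (de Finetti reduction).** If $\Delta$ lies in the $\lambda$-component of $(\mathbb C^a)^{\otimes n}$, then some density matrix $\omega$ on $\mathbb C^a$ satisfies
$$\langle\Delta,\omega^{\otimes n}\Delta\rangle\ge(n+1)^{-2a^2}\,\|\Delta\|_2^2/d_\lambda .$$

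To see this, average $(U\operatorname{diag}(\lambda/n)U^\dagger)^{\otimes n}$ over Haar-random $U$. On the $\lambda$-component the result is a scalar that is at least $\prod_i(\lambda_i/n)^{\lambda_i}/\dim W_\lambda$. Now apply Fact 3.

## Appendix B: Deferred Proofs

### B.1 Proof of Theorem 4

Fix $\rho,\sigma,k,\delta$ as in the theorem. We first treat one block.

**Proposition 1.** *Let $\mu$ and $\nu$ have exactly $a$ and $b$ rows, with $a,b\le d$. Let $V:\mathcal H\to(\mathbb C^a)^{\otimes n}$ and $V':\mathcal H\to(\mathbb C^b)^{\otimes n}$ be $S_n$-equivariant partial isometries with ranges $H_\mu$ and $H_\nu$. Put $X=V\rho V'^\dagger$. For every $\lambda$ of level at least $2k$,*
$$\min\{d_\mu,d_\nu\}\frac{\|X_\lambda\|_2^2}{d_\lambda}\le2(n+1)^{2d^4+d^2}(1500d^4)^k\Big[\Big(\frac kn\Big)^k+\delta\Big].$$

*Proof.* Let $\mathcal M=\mathbb C^{a\times b}$, with the Hilbert–Schmidt inner product. Then $X\in\mathcal M^{\otimes n}$, and $S_n$ acts by permuting the tensor factors. For a positive operator $\Phi$ on such a matrix space, write $\Phi[Y]=\langle Y,\Phi Y\rangle$. If $\Phi$ acts on $\mathcal M$, then $\Phi^S$ denotes the tensor product of copies of $\Phi$ on the sites in $S$.

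Assume that $\Delta=X_\lambda\ne0$. It is a linear combination of permutations of $X$. So the range of $\Delta$ lies in $H_\mu$, and the range of $\Delta^\dagger$ lies in $H_\nu$.

Choose a positive operator $\omega$ of trace one on $\mathcal M$ that maximizes $Z=\omega^{\otimes n}[\Delta]$. By Fact 4,
$$\|\Delta\|_2^2/d_\lambda\le(n+1)^{2d^4}Z .\tag{3}$$
By homogeneity,
$$\eta^{\otimes n}[\Delta]\le Z\,(\operatorname{Tr}\eta)^n\quad\text{for every }\eta\succeq0.\tag{4}$$
Write $\omega=\sum_j|L_j\rangle\langle L_j|$ with $L_j\in\mathcal M$.

**Step 1: the marginals of $\omega$.** Let $p=\operatorname{diag}(\mu/n)$ and $q=\operatorname{diag}(\nu/n)$. Both are invertible. We claim that
$$\sum_jL_jL_j^\dagger=p,\qquad\sum_jL_j^\dagger L_j=q .\tag{5}$$

Let $p'=\sum_jL_jL_j^\dagger$. Replace each $L_j$ by $g^\dagger L_j$, with $g$ upper triangular. By Fact 3 and (4),
$$\prod_i|g_{ii}|^{2\mu_i}\le\big(\operatorname{Tr}g^\dagger p'g\big)^n,$$
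with equality at $g=I$. Differentiating there gives $\operatorname{Re}\operatorname{Tr}(p'-p)Y=0$ for every complex upper triangular $Y$. Since $p'-p$ is Hermitian, it vanishes. The second identity follows by taking adjoints.

**Step 2: using the level of $\lambda$.** Write $\omega=\omega_0+\omega_1$, where $\omega_0$ is the rank-one spectral term of a largest eigenvalue. Put $s=\operatorname{Tr}\omega_1$, and expand
$$(\omega_0+x\omega_1)^{\otimes n}[\Delta]=Z\sum_mw_mx^m .$$
The coefficients $w_m$ form a probability distribution.

A product vector with $n-m$ equal factors has only components of level at most $m$, by Fact 1. Hence $w_m=0$ for $m<2k$, and in particular $s>0$. By (4), $\sum_mw_mx^m\le(1-s+sx)^n$ for $x\ge0$, with equality at $x=1$. Differentiating gives $\sum_mmw_m=ns$. Using $\binom m{2k}\ge(\frac m{2k})^{2k}$ and Jensen's inequality,
$$\sum_{|S|=2k}(\omega_1^S\otimes\omega^{S^c})[\Delta]=Z\sum_mw_m\binom m{2k}\ge Z\Big(\frac{ns}{2k}\Big)^{2k}.$$

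Put $\Theta=\mathrm{id}-\omega$. Each eigenvalue of $\omega_1$ is at most $\min\{s,1/2\}$, so $\omega_1\preceq2s\Theta$. The operator $\sum_{|S|=2k}\Theta^S\otimes\omega^{S^c}$ is positive and commutes with $S_n$. Its value on the isotypic component $\Delta$ is therefore at most its value on $X$. This gives
$$Z\le\Big(\frac{4k}n\Big)^{2k}\sum_{|S|=2k}(\Theta^S\otimes\omega^{S^c})[X].\tag{6}$$

**Step 3: splitting $\Theta$ into left and right parts.** Extend $I$ to an orthonormal basis $\{I\}\cup\{A_u\}$ of $\mathbb C^{a\times a}$ for the inner product $\operatorname{Tr}(A^\dagger pA')$. Define $\{I\}\cup\{B_u\}$ in the same way from $q$. Put
$$\Phi_L[Y]=\sum_u\omega[A_u^\dagger Y],\qquad\Phi_R[Y]=\sum_u\omega[YB_u].$$
By Parseval's identity, summing $|\operatorname{Tr}(A^\dagger YL_j^\dagger)|^2$ over the full basis gives $\|p^{-1/2}YL_j^\dagger\|_2^2$. Summing over $j$ and using (5) gives the first identity below, and the second is symmetric:
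$$\Phi_L[Y]+\omega[Y]=\|p^{-1/2}Yq^{1/2}\|_2^2,\qquad\Phi_R[Y]+\omega[Y]=\|p^{1/2}Yq^{-1/2}\|_2^2 .$$

The two weightings are dual, in the sense that $\langle p^{-1/2}Y_1q^{1/2},\,p^{1/2}Y_2q^{-1/2}\rangle=\langle Y_1,Y_2\rangle$. Hence
$$\begin{aligned}\Phi_L[Y_1]+\Phi_R[Y_2]&\ge2\operatorname{Re}\langle Y_1,Y_2\rangle-\omega[Y_1]-\omega[Y_2]\\&=\Theta[Y_1]+\Theta[Y_2]-\|Y_1-Y_2\|_2^2 .\end{aligned}\tag{7}$$

The operators $\Phi_L,\Phi_R$ may have large norm, so we truncate them by parallel addition [15]. Let $\Gamma_L=3\Phi_L(3\,\mathrm{id}+\Phi_L)^{-1}$, and define $\Gamma_R$ likewise. Diagonalizing $\Phi_L$ shows that
$$\Gamma_L[Y]=\min_{Y_1}\big(\Phi_L[Y_1]+3\|Y-Y_1\|_2^2\big),\qquad\Gamma_L\preceq\Phi_L,\qquad\Gamma_L\preceq3\,\mathrm{id},$$
and the same holds for $\Gamma_R$.

Let $Y_1,Y_2$ be the two minimizers. Use (7), the bound $\|Y_1-Y_2\|_2^2\le2\sum_i\|Y-Y_i\|_2^2$, and $0\preceq\Theta\preceq\mathrm{id}$:
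$$\Gamma_L[Y]+\Gamma_R[Y]\ge\sum_{i=1}^2\big(\Theta[Y_i]+\Theta[Y-Y_i]\big)\ge\Theta[Y].$$
Thus $\Theta\preceq\Gamma_L+\Gamma_R$.

**Step 4: extracting $k$ operators on one side.** For $|S|=2k$, expand $(\Gamma_L+\Gamma_R)^S$ into $4^k$ terms. Each term has $k$ factors of the same kind. Bound these by $\Phi_L$ or $\Phi_R$, and bound the other $k$ factors by $3\,\mathrm{id}$. The sum in (6) is then at most $12^k(\Sigma_L+\Sigma_R)$, where
$$\Sigma_L=\sum_{T,T'}\big(\Phi_L^T\otimes\mathrm{id}^{T'}\otimes\omega^{(T\cup T')^c}\big)[X]$$
runs over ordered pairs of disjoint $k$-sets, and $\Sigma_R$ is defined with $\Phi_R$.

For a $k$-set $T$ and $\mathbf u=(u_i)_{i\in T}$, let $A_{T,\mathbf u}$ act as $A_{u_i}$ on each $i\in T$ and as the identity elsewhere. Put
$$J=\sum_{|T'|=k}\mathrm{id}^{T'}\otimes\omega^{T'^c},\qquad\operatorname{Tr}J=\binom nk(ab)^k\le\Big(\frac{ed^2n}k\Big)^k .$$
Write $J=\sum_l|R_l\rangle\langle R_l|$. Dropping the disjointness condition adds only nonnegative terms, so
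$$\Sigma_L\le\sum_{T,\mathbf u}J[A_{T,\mathbf u}^\dagger X]=\sum_l\sum_{T,\mathbf u}\big|\langle R_lV'\rho^{1/2},\,A_{T,\mathbf u}^\dagger V\rho^{1/2}\rangle\big|^2 .$$

Let $\beta$ be the operator norm of the Gram matrix of the vectors $A_{T,\mathbf u}^\dagger V\rho^{1/2}$. Bessel's inequality gives
$$\Sigma_L\le\beta\operatorname{Tr}\Big(V'\rho V'^\dagger\sum_lR_l^\dagger R_l\Big).$$
Up to transposition, $\sum_lR_l^\dagger R_l$ is a partial trace of $J$. So it commutes with $S_n$ and has trace $\operatorname{Tr}J$. By Schur's lemma, its compression to $H_\nu$ is a scalar that is at most $\operatorname{Tr}J/d_\nu$. Therefore
$$\Sigma_L\le\frac\beta{d_\nu}\Big(\frac{ed^2n}k\Big)^k .\tag{8}$$

**Step 5: the Gram matrix.** We have $\beta=\max\operatorname{Tr}\rho M$, where $M=V^\dagger EE^\dagger V$ and $E=\sum h_{T,\mathbf u}A_{T,\mathbf u}$, with $h$ ranging over unit vectors. Each term of $EE^\dagger$ acts on at most $2k$ sites, and $V$ is equivariant. Hence $M\in\mathcal A_{2k}$, and
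$$\operatorname{Tr}\rho M\le\operatorname{Tr}\sigma M+\delta\|M\| .$$

The operator $V\sigma V^\dagger$ is invariant, is supported on $H_\mu$, and has trace at most one. It is therefore at most $1/d_\mu$ times the projector onto $H_\mu$. By Fact 3, $V\sigma V^\dagger\preceq(n+1)^{d^2}p^{\otimes n}$. The $A_{T,\mathbf u}$ are orthonormal with respect to $p^{\otimes n}$, so
$$\operatorname{Tr}\sigma M\le(n+1)^{d^2}\operatorname{Tr}(E^\dagger p^{\otimes n}E)=(n+1)^{d^2}.$$

For the norm, Cauchy–Schwarz gives $EE^\dagger\preceq\sum A_{T,\mathbf u}A_{T,\mathbf u}^\dagger$. The sum of $AA^\dagger$ over an orthonormal basis does not depend on the basis. Using the basis $p^{-1/2}|i\rangle\langle j|$ shows that $\sum_uA_uA_u^\dagger\preceq ap^{-1}$. So $EE^\dagger$ is bounded by the diagonal operator whose entry at a string $x$ is
$$\sum_{|T|=k}\prod_{i\in T}\frac a{p_{x_i}}\le\frac1{k!}\Big(\sum_{i=1}^n\frac a{p_{x_i}}\Big)^k .$$
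On the strings that support $H_\mu$ we have $\sum_i1/p_{x_i}=an$. Thus $\|M\|\le(ed^2n/k)^k$, and
$$\beta\le(n+1)^{d^2}+\Big(\frac{ed^2n}k\Big)^k\delta .\tag{9}$$

Taking adjoints exchanges left and right. So $\Sigma_R$ obeys the bound given by (8) and (9), with $d_\mu$ in place of $d_\nu$. Substituting into (6),
$$\min\{d_\mu,d_\nu\}\,Z\le2\Big(\frac{192ed^2k}n\Big)^k\Big[(n+1)^{d^2}+\Big(\frac{ed^2n}k\Big)^k\delta\Big].$$
Since $192e^2<1500$, the proposition follows from (3). ∎

We now prove Theorem 4. Fix an observable $O$ with $\|O\|\le1$. Split $\rho-\sigma=Y+Y'$, where $Y$ collects the levels at most $2k$. Since $\sigma$ is invariant, $Y'$ is the part of $\rho$ of level above $2k$. The functions $F(\pi)=\langle O^\pi,Y\rangle$ and $F'(\pi)=\langle O^\pi,Y'\rangle$ are orthogonal on $S_n$ by Schur orthogonality. It suffices to bound their second moments.

*Low levels.* Put $A=\mathbb E_\pi F(\pi)O^\pi$. This is the image of $Y$ under the equivariant map $\mathbb E_\pi|O^\pi\rangle\langle O^\pi|$, so $A\in\mathcal A_{2k}$. Also $\|A\|\le(\mathbb E|F|^2)^{1/2}$. Hence
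$$\mathbb E|F|^2=\langle A,\rho-\sigma\rangle\le\delta\,(\mathbb E|F|^2)^{1/2},$$
which gives $\mathbb E|F|^2\le\delta^2$.

*High levels.* By Fact 3, $\mathcal H$ is an orthogonal sum of $m\le r(n+1)^{d^2}$ irreducible representations, each with at most $d$ rows. Choose equivariant partial isometries $V_\alpha$ that carry them onto the corresponding spaces $H_{\mu(\alpha)}$. Then $\sum_\alpha V_\alpha^\dagger V_\alpha=I$, so
$$F'(\pi)=\sum_{\alpha,\alpha'}\big\langle(V_\alpha OV_{\alpha'}^\dagger)^\pi,\ V_\alpha Y'V_{\alpha'}^\dagger\big\rangle .$$
The contraction $V_\alpha OV_{\alpha'}^\dagger$ has rank, and hence squared Hilbert–Schmidt norm, at most $\min\{d_{\mu(\alpha)},d_{\mu(\alpha')}\}$. By Fact 2, the second moment of each of the $m^2$ terms is at most the bound of Proposition 1. The triangle inequality gives
$$\mathbb E|F'|^2\le2r^4(n+1)^{2d^4+5d^2}(1500d^4)^k\Big[\Big(\frac kn\Big)^k+\delta\Big].$$
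Finally, $5d^2+1\le2d^4$ for $d\ge2$. ∎

### B.2 Proof of Lemma 2

Put $K=(n+1)^{d^2}$. Let $\mathcal L_k$ contain all order-$k$ counting observables with $W$ in a fixed operator-norm net of $U(d)$ of radius $1/(4nK^2)$. The net can be taken of size $n^{O(1)}$, so $|\mathcal L_k|\le N_k^{O(1)}$.

Let $A\in\mathcal A_k$ with $\|A\|\le1$. For a $k$-set $S$, let $\mathcal T_S$ average over the permutations that fix $S$ pointwise. The map $\mathbb E_S\mathcal T_S$ comes from a central element of the group algebra. It acts on the $\lambda$-component as the scalar $m_\lambda/d_\lambda$, where $m_\lambda$ is the dimension of the $S_{n-k}$-invariant subspace of $S^\lambda$. By Fact 1, $m_\lambda\ge1$ at levels at most $k$. Thus
$$A=\mathbb E_S\mathcal T_S(A'),\qquad A'=\sum_{\lambda:\,n-\lambda_1\le k}\frac{d_\lambda}{m_\lambda}A_\lambda .$$

The character formula $A_\lambda=d_\lambda\mathbb E_\pi\chi_\lambda(\pi)A^\pi$ gives $\|A_\lambda\|\le d_\lambda$. Only partitions with at most $d^2$ rows occur. By Fact 3, their dimensions sum to at most $\sum_{j\le k}\binom njd^{2j}\le d^{2k}N_k$. So $\|A'\|\le N_k^{O(1)}$.

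Expand $\mathcal T_S(A')=\sum_PP\otimes B_P$ in the product basis of projectors. Each $B_P$ is permutation-invariant on the remaining $m=n-k$ sites. The dual basis is also a product basis, so $\sum_P\|B_P\|\le2^{O(k)}\|A'\|$.

It remains to bound the norm of the functional $\varphi(B)=\operatorname{Tr}(P\otimes B)X$ on invariant operators $B$. Write $B=\bigoplus_\mu I\otimes B_\mu$. Fourier inversion on $U(d)$ gives $B=\int c(U)U^{\otimes m}\,dU$ with
$$\int|c|^2=\sum_\mu\dim W_\mu\,\|B_\mu\|_2^2\le K^2\|B\|^2 .$$
Diagonalizing $U$ writes $U^{\otimes m}$ as a combination, with coefficients of modulus one, of at most $K$ projectors $W^{\otimes m}\Pi W^{\dagger\otimes m}$. Hence
$$\|\varphi\|\le K^2\max_{W,\Pi}\big|\varphi(W^{\otimes m}\Pi W^{\dagger\otimes m})\big| .$$
Moving $W$ to the net changes the projector by an invariant operator of norm at most $1/(2K^2)$. This changes the right side by at most $\|\varphi\|/2$. So $\|\varphi\|\le2K^2\max_{M\in\mathcal L_k}|\operatorname{Tr}MX|$. Summing over $P$ and averaging over $S$ proves the lemma. ∎

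### B.3 Proof of Lemma 3

We use three published results.

- **Babai–Pyber [16].** There is an absolute $c>0$ such that a permutation group of degree $n$ with no composition factor $A_j$ for $j>t\ge4$ has at least $2^{cn/t}$ orbits on $\{0,1\}^n$.
- **Maróti [17].** A primitive group of degree $m$ that does not contain $A_m$ has order less than $50\,m^{\sqrt m}$.
- **Scott's lemma [18].** A subdirect product of copies of a nonabelian simple group is a direct product of full diagonal subgroups, one for each part of a partition of the factors.

*Finding the blocks.* By the first result, $G$ has a composition factor $A_t$ with $t=\Omega_a(n/\log n)$. A maximal chain of block systems embeds $G$ in an iterated wreath product of primitive groups. Each of these is induced by the stabilizer of a block on the next smaller blocks inside it. The simple group $A_t$ is a section of one of them. That group has degree $m\ge t$ and order $2^{\Omega_a(n)}$, so it contains $A_m$ by the second result.

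Thus the points form $u$ large blocks, each made of $m$ small blocks of size $v$, with $uv=n/m=O_a(\log n)$. Given a string, record the multiset of weights of the small blocks in each large block. The multiset of these records is $G$-invariant, so
$$n^a\ge\frac1{u!}\binom{m+v}v^{u}\ge\Big(\frac m{uv}\Big)^{uv}\ge n^{uv/2}.$$
Hence $b=uv$ is at most $2a$.

*Merging the blocks.* The kernel of the action on large blocks has index at most $u!$. For large $n$ it therefore induces at least $A_m$ inside each large block. Its derived subgroup induces a subdirect product of $u$ copies of $A_m$. By Scott's lemma, this contains a full diagonal subgroup of $A_m^u$.

Since $\operatorname{Aut}(A_m)=S_m$ for $m\ge7$, we can number the small blocks so that this diagonal subgroup acts identically in all large blocks. Merge the small blocks that have the same number. We obtain a subgroup $H\le G$ that preserves $m$ blocks of size $b$ and induces $A_m$ on them.

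*Ordering the blocks.* Let $\ell$ be the least odd prime above $b$. Choose $\ell$-cycles $c_1,c_2,\ldots\in A_m$ whose supports all contain one block $z$, are otherwise disjoint, and cover all but fewer than $\ell$ blocks. The kernel of $H\to A_m$ has order prime to $\ell$. So each $c_i$ has a lift $g_i\in H$ of order $\ell$. Since $\ell>b$, this lift fixes pointwise every block that it does not move.

Order the block $z$ arbitrarily, and transport this order by the powers of each $g_i$. The orders are consistent because $g_i^\ell=1$ and the supports meet only in $z$. All the $g_i$ preserve these orders and fix the uncovered points.

The commutator of $c_i$ and $c_j$ is a 3-cycle on $\{z,c_iz,c_jz\}$. The supports of these 3-cycles and of their conjugates by powers of the $c_i$ form a connected hypergraph on the covered blocks. Such 3-cycles generate the alternating group on those blocks. So the group generated by the $g_i$ has the required form. ∎
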